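# Forecast Combination at Every Error Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When forecast errors have heavy tails, the forecaster with the fewest moderate errors need not be the one with the fewest extreme errors. We ask whether one combined forecast can match the best candidate at all error sizes at once. We propose a tuning-free method whose error, on any data sequence and for every $x$, exceeds about $2x$ at most about twice as often as the error of any candidate exceeds $x$, up to an additive penalty. Randomization lowers the factor on the frequency from $2$ to $4/3$. All three constants are best possible. For $J$ candidates and thresholds spanning a ratio $R$, the optimal penalty has exact order $\log J+\log\log R$. After a few errors are removed, the tuning-free method is within a factor of about 2 of the best candidate in every symmetric norm. It also satisfies oracle inequalities for the conditional median under all truncated power losses with exponent above one, with no moment condition and no scale estimate.

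## 1 Introduction

Combining forecasts has been standard practice since Bates and Granger (1969); Timmermann (2006) gives a survey. Its theory usually fixes a loss function and shows that the combination does nearly as well as the best candidate under that loss. The AFTER method of Yang (2004) is a leading example. Sancetta (2010) and Wei and Yang (2012) treated errors with exponential tails.

Cheng, Wang and Yang (2015) asked for a combination that can be trusted when the tails are heavy and their shape is unknown. Their $g$-AFTER mixes normal, double-exponential and Student's $t$ likelihoods. Its squared-error bounds assume that one of these families is correct, that the variance is finite, that the scale is estimated well, and that all forecasts stay within a bounded standardized distance of the conditional mean. The last assumption rules out autoregressions, as they point out. It also rules out candidates that occasionally fail badly.

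Once such failures are allowed, there may be no best candidate to imitate. One forecaster may be very accurate in most periods and far off in a few, while another is mediocre but never far off. Weighting by a single score settles on one of them. A user who is worried about tails would like the typical errors of the first and the extreme errors of the second.

In this paper we determine how far that is possible. Let $N_n(x)$ and $N_{n,j}(x)$ count the errors larger than $x$ made in $n$ periods by the combination and by candidate $j$. We study guarantees of the form
$$N_n(cx)\le A\min_{j}N_{n,j}(x)+K\qquad\text{for all } n \text{ and all } 1\le x\le R. \tag{1}$$
The best candidate may change with $x$, so the benchmark is the lower envelope of all the candidates' tails. The data are arbitrary. The answer is as follows.

| Rules | No finite $K$ (for large $R$) | Optimal $K$ has order $\log J+\log\log R$ |
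|---|---|---|
| Deterministic | $c<2$ or $A<2$ | $c>2$ and $A>2$ |
| Randomized | $c<2$ or $A<4/3$ | $c>2$ and $A>4/3$ |

No rule that averages the candidates with weights based only on past data satisfies (1) for large $R$, whatever $c$, $A$ and $K$ are.

Our deterministic method, sign-AFTER, keeps a weight for every candidate at every scale. It forecasts with a weighted median, smoothed by Huber terms, and updates the weights using only the sign of its own error. Because it never uses the size of an error, it needs no moments. When the data have a stochastic model, the same forecasts also satisfy a version of (1) for the distance to the conditional median.

Earlier work on heavy tails in sequential prediction concerns one loss at a time. Moulin, Esposito and van der Hoeven (2025) obtain logarithmic regret under squared loss for bounded forecasts and outcomes with bounded second moments. Shibukawa and Ito (2026) find the minimax regret when the losses have a bounded moment of order in $(1,2]$. Van Erven et al. (2021) bound the regret on the periods that are not outliers. Goldenshluger (2009) aggregates estimators in a given $L_p$ norm under Gaussian noise.

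Guarantees for several losses at once were given by Chernov and Vovk (2009) for proper mixable losses on binary outcomes. The omnipredictors of Gopalan et al. (2022) also serve many losses, but are post-processed separately for each. Here one point forecast must serve every threshold. Srinivas (2025) studies interval forecasts for arbitrary sequences. In that problem an unknown scale multiplies the number of misses by the logarithm of the range. For point forecasts we find an additive and doubly logarithmic cost.

Several of our tools are known.

- At one fixed threshold, the factor 2 on the frequency is that of the weighted majority algorithm (Littlestone and Warmuth, 1994).
- Choosing a forecast that neutralizes a family of bets is defensive forecasting (Vovk, Takemura and Shafer, 2005). Bastani et al. (2022) use a related idea for quantiles. The product update is from Cesa-Bianchi, Mansour and Stoltz (2007).
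- Doubly logarithmic terms from mixing over scales appear in upper bounds such as those of Mayo, Hadiji and van Erven (2022).
- The constant $2^{1-1/p}$ in Theorem 1 is the approximation ratio of the median in static facility location (Feigenbaum, Sethuraman and Ye, 2017).
- Two lower bounds adapt the binary search adversary for thresholds (Littlestone, 1988) and probabilistic bisection (Horstein, 1963).

Section 2 presents sign-AFTER and Section 3 the randomized method. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are collected in the appendix.

## 2 sign-AFTER

### 2.1 Problem Setting

In period $i$ we see forecasts $f_{i,1},\dots,f_{i,J}\in\mathbb R$, where $J\ge2$. We issue a combined forecast $\hat y_i$ and then observe $y_i\in\mathbb R$. Write $e_i=y_i-\hat y_i$ and $e_{i,j}=y_i-f_{i,j}$, and let
$$N_n(x)=\#\{i\le n:|e_i|>x\},\qquad N_{n,j}(x)=\#\{i\le n:|e_{i,j}|>x\}.$$
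A rule may be randomized. In that case the data may depend on the whole past, but $y_i$ may not depend on the random draw made in period $i$.

For $c,A,R\ge1$, the *excess* of a rule is
$$X_n=\sup_{1\le x\le R}\Big\{N_n(cx)-A\min_jN_{n,j}(x)\Big\}.$$

The candidates have initial weights $w_j>0$ that sum to one. We put
$$\Lambda(x)=\log(2+|\log x|),\qquad \kappa_j(x,\eta)=\log\frac{2}{\eta w_j}+\Lambda(x).$$
The letter $C$ denotes an absolute constant that may change from line to line, and $\operatorname{sign}(0)=0$.

### 2.2 The Existing Methods

The $L_2$-, $L_1$-, $t$- and $g$-AFTER methods all issue $\hat y_i=\sum_jW_{i,j}f_{i,j}$, with weights that sum to one and are computed from earlier periods. So do the simple average, the Bates–Granger method and constrained least squares. This form is already an obstacle to (1).

**Proposition 1.** *Let $J=2$ and $R\ge2c$. There are i.i.d. data on which every rule of this form has $EX_n\ge n/(4A+4)$.*

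The weights must therefore react to the current forecasts.

### 2.3 The sign-AFTER Method

For $z>0$, consider the *dead-zone* function and the *Huber* function,
$$\rho(u)=(|u|-z)_+\qquad\text{and}\qquad \rho(u)=\int_0^{|u|}\min(t/z,1)\,dt.$$
An index $\theta$ consists of four items:

- a candidate $j$;
- one of these two shapes;
- a radius $z=2^{k/q}$, specified by integers $k\in\mathbb Z$ and $q\ge1$;
- a rate $\beta=2^{-r}$, with integer $r\ge1$.

Let $\rho_\theta$ be the resulting function. With $\omega(r)=1/\{r(r+1)\}$, the initial weight of $\theta$ is
$$l_{0,\theta}=\pi_\theta=\tfrac14\,w_j\,\omega(q)\,\omega(r)\,\omega(|k|+1).$$
These weights sum to $3/4$. Period $i$ has three steps.

1. Let $\hat y_i$ be the smallest minimizer in $[\min_jf_{i,j},\max_jf_{i,j}]$ of
$$a\mapsto\sum_\theta l_{i-1,\theta}\,\rho_\theta(f_{i,j}-a). \tag{2}$$
2. Choose subgradients $v_{i,\theta}\in[-1,1]$ of $\rho_\theta$ at $f_{i,j}-\hat y_i$ such that
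$$\sum_\theta l_{i-1,\theta}\,v_{i,\theta}=0. \tag{3}$$
3. After observing $y_i$, set
$$l_{i,\theta}=l_{i-1,\theta}\{1+\beta\,v_{i,\theta}\operatorname{sign}(e_i)\}. \tag{4}$$

The function (2) is finite and convex. It cannot decrease as $a$ moves away from the range of the forecasts, so $\hat y_i$ is a global minimizer. Hence (3) can be met by taking, for all $\theta$, the same convex combination of the left and right derivatives.

The Huber shape is needed only for the case $p=2$ of (9) below. If only (1) is wanted, with $c=A=2+\eta$, the dead-zone shape with one rate and $O(1+\eta^{-1}\log R)$ radii is enough. Step 1 is then a weighted median of the points $f_{i,j}\pm z$.

### 2.4 Risk Bounds for sign-AFTER

#### 2.4.1 Arbitrary Data

A norm on $\mathbb R^n$ is *symmetric* if it is unchanged by permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms and the sum of the $k$ largest absolute entries, which is a multiple of the empirical expected shortfall. Let $\mathbf e_j=(e_{1,j},\dots,e_{n,j})$. Let $\mathbf e^{(L)}$ be $(e_1,\dots,e_n)$ with its $L$ largest entries in absolute value replaced by zero.

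**Theorem 1.** *For every data sequence and all $n$, $j$, $x>0$ and $0<\eta\le1$, sign-AFTER satisfies*
$$N_n\big((2+\eta)x\big)\le(2+\eta)N_{n,j}(x)+\frac{C}{\eta}\,\kappa_j(x,\eta). \tag{5}$$
*Further, suppose $\mathbf e_j\ne0$, and let $L=\lceil C\eta^{-1}\{\kappa_j(\|\mathbf e_j\|_\infty,\eta)+\Lambda(n)\}\rceil$. Then, for every symmetric norm and every $p\ge1$,*
$$\|\mathbf e^{(L)}\|\le(2+5\eta)\|\mathbf e_j\|,\qquad \|\mathbf e^{(L)}\|_p\le(2^{1-1/p}+8\eta)\|\mathbf e_j\|_p. \tag{6}$$

**Remarks.**

1. Suppose the candidates' errors are stationary and ergodic. Then (5) gives, almost surely,
$$\limsup_n N_n(u)/n\le2\min_j\Pr(|e_{1,j}|>x)\qquad\text{whenever } u>2x.$$
So the long-run tail of the combined error decays at least at the best polynomial rate among the candidates. Autoregressions with infinite variance are included.

2. The benchmark can be the best convex combination at each threshold. Suppose the forecasts of each period lie in an interval of length $B$. A grid of at most $(JB/\eta+2)^J$ weight vectors approximates every convex combination to within $\eta$. Using the grid as the pool gives (5) for $x\ge1$, with $(1+\eta)x$ in place of $x$ on the left and $J\log(JB/\eta+2)$ in place of $\log(1/w_j)$.

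3. Guarantee (1) with $c=A=2+\eta$ also holds for outcomes in any metric space, with the same order of penalty. Put weights on the closed balls $\mathcal B$ around the forecasts, with radii in a finite geometric grid. Forecast a point covered by the largest total weight. Then multiply the weight of $\mathcal B$ by $1+\beta(1\{y_i\in\mathcal B\}-1\{\hat y_i\in\mathcal B\})$. The total weight cannot increase, so the calculation in Lemma 1 bounds the number of periods with $y_i\in\mathcal B$ and $\hat y_i\notin\mathcal B$.

#### 2.4.2 Conditions

Theorem 1 compares observed errors, which contain noise that no forecaster can predict. To remove it from the comparison, write $y_i=m_i+\epsilon_i$. Let $(\mathcal F_i)$ be a filtration such that $m_i$ and the $f_{i,j}$ are $\mathcal F_{i-1}$-measurable and $y_i$ is $\mathcal F_i$-measurable. The rule does not observe $m_i$. Define the nondecreasing function
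$$\psi_i(t)=E\{\operatorname{sign}(\epsilon_i+t)\mid\mathcal F_{i-1}\}.$$

**Condition 1.** There are nondecreasing functions $h_0,h_1:(0,\infty)\to[0,1]$ such that, almost surely, $\psi_i(t)$ and $-\psi_i(-t)$ lie in $[h_0(t),h_1(t)]$ for all $i$ and all $t>0$.

**Condition 2.** Condition 1 holds with $h_1(t)=\min(t/s,1)$ and $h_0=\lambda h_1$, for some $s>0$ and $0<\lambda\le1$.

Condition 1 makes $m_i$ a conditional median. It holds for innovations with any fixed continuous symmetric distribution, with $h_0(t)=h_1(t)=\Pr(|\epsilon_1|\le t)$.

Condition 2 holds if the errors have conditional median zero and a conditional density that is at most $1/(2s)$ everywhere and at least $\lambda/(2s)$ on $[-s,s]$. This covers normal, double-exponential and $t_\nu$ errors for every $\nu>0$. The distribution may be skewed and may change from period to period. None of $h_0$, $h_1$, $s$ and $\lambda$ is known to the method.

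#### 2.4.3 Risk Bounds for the Conditional Median

Let $d_i=m_i-\hat y_i$ and $d_{i,j}=m_i-f_{i,j}$. Let $M_n(x)$ and $M_{n,j}(x)$ count the periods $i\le n$ with $|d_i|>x$ and $|d_{i,j}|>x$, respectively.

**Theorem 2.** *Assume Condition 1 and let $0<\alpha<1$. With probability at least $1-\alpha$, the following holds for all $n$, $j$, $x\ge0$, $0<\eta\le1$ and all $t$ with $h_0(t)>0$:*
$$M_n\big((1+\eta)(2x+t)\big)\le(1+\eta)\sum_{i\le n:\,|d_{i,j}|>x}\Big\{1+\frac{h_1(|d_{i,j}|)}{h_0(t)}\Big\}+\frac{CK_1}{\eta\,h_0(t)^2}, \tag{7}$$
*where*
$$K_1=\kappa_j(x+t,\eta)+\Lambda(h_0(t))+\log(1/\alpha). \tag{8}$$
*Under Condition 2, on the same event, for all $n$, $j$, $p>1$ and $B\ge s$,*
$$\sum_{i\le n}\min(|d_i|,B)^p\le C_{p,\lambda}\Big\{\sum_{i\le n}\min(|d_{i,j}|,B)^p+B^pK_2+1\{p<2\}\,s^pn^{1-p/2}\big(K_2+\Lambda(n)\big)^{p/2}\Big\}. \tag{9}$$
*Here $K_2=\log\{1/(\alpha w_j)\}+\Lambda(s)+\Lambda(B)$, and $C_{p,\lambda}$ depends only on $p$ and $\lambda$.*

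**Remarks.**

1. Take $t$ so that $h_0(t)$ is close to one, and take $x$ much larger than $t$. Then (7) has nearly the constants of (5), however heavy the tails of the noise are. Below the noise level it acquires the factors $1/h_0(t)$ and $1/h_0(t)^2$. Theorem 5 shows that both are needed.

2. The method does not use $\alpha$, so the bounds can be integrated to give bounds in expectation.

3. Consider the assumptions of the squared-error bounds of Cheng, Wang and Yang (2015), and divide the data of each period by one of their scale estimates. Condition 2 then holds. All $|d_{i,j}|$, and hence $|d_i|$, are at most a constant $B$, so the truncation in (9) has no effect. The case $p=2$ gives their bounds up to constants, without the terms for estimating the scale and the degrees of freedom. With the loss standardized by the scale, it also applies when $\nu\le2$.

## 3 r-AFTER

At one fixed threshold, randomization reduces the factor on the frequency from 2 to nearly 1 (Littlestone and Warmuth, 1994). When all thresholds are considered together, it reduces the factor only to $4/3$. This section gives a randomized method that reaches this value.

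### 3.1 The r-AFTER Method

Fix $R\ge1$ and $0<\eta\le1$. Let $x_k=(1+\eta/2)^k$ for $0\le k\le k_0$, where $k_0=\lceil\log R/\log(1+\eta/2)\rceil$. In period $i$, put $I_{j,k}=[f_{i,j}-x_k,f_{i,j}+x_k]$. Call two points *$k$-linked* if some interval $I_{j',k}$ contains both. Define
$$g_{j,k}(a,y)=1\{a\text{ and }y\text{ are not }k\text{-linked}\}-\tfrac43\,1\{y\notin I_{j,k}\}.$$
Start from $l_{0,j,k}=w_j/(k_0+1)$. Period $i$ has two steps.

1. Draw $\hat y_i$ from a distribution $\mu_i$ such that
$$\sum_{j,k}l_{i-1,j,k}\int g_{j,k}(a,y)\,\mu_i(da)\le0\qquad\text{for all }y. \tag{10}$$
2. Set $l_{i,j,k}=l_{i-1,j,k}\{1+(\eta/8)\,g_{j,k}(\hat y_i,y_i)\}$.

The intervals divide the line into $O(J(k_0+1))$ cells, and $g_{j,k}$ depends only on the cells of its arguments. So (10) is a finite linear program. The main point is that it is always feasible.

### 3.2 Risk Bounds for r-AFTER

**Theorem 3.** *A distribution satisfying (10) always exists. For any data and $0<\alpha<1$, with probability at least $1-\alpha$, for all $n$, $j$ and $1\le x\le R$,*
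$$N_n\big((2+\eta)x\big)\le\Big(\frac43+\eta\Big)N_{n,j}(x)+\frac{10}{\eta}\log\frac{k_0+1}{\alpha w_j}.$$

**Remark.** The constant $4/3$ comes from a one-period problem. Given the distribution of the outcome, one must choose a random point that is close to the outcome at every scale. Lemma 3 solves this problem with a mixture of the median and certain quantiles between the quartiles.

## 4 Lower Bounds

Let $\mathcal P_{\rm det}(c,A,J,R)$ be the infimum, over deterministic rules, of the supremum of $X_n$ over $n$ and the data. Define $\mathcal P_{\rm ran}$ in the same way, using randomized rules and $EX_n$.

**Theorem 4.** *Let $(\mathcal P,A^*)$ be either $(\mathcal P_{\rm det},2)$ or $(\mathcal P_{\rm ran},4/3)$.*

*(i) If $c<2$ or $A<A^*$, then $\mathcal P=\infty$ for all $J\ge2$ and all sufficiently large $R$. In fact the worst-case excess grows linearly in $n$.*

*(ii) If $c>2$ and $A>A^*$, there are positive constants $C_1,C_2$, depending only on $c$ and $A$, such that for all $J\ge2$ and $R\ge1$,*
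$$C_1\{\log J+\Lambda(R)\}\le\mathcal P\le C_2\{\log J+\Lambda(R)\}.$$

*(iii) If $0<\eta\le1/72$ and $\max(J,\log R)\ge\eta^{-2}$, then $\mathcal P_{\rm det}(2+\eta,2+\eta,J,R)$ is within absolute constant factors of $\eta^{-1}\{\log J+\Lambda(R)\}$.*

**Remarks.**

1. The obstructions for $c<2$ and for $A<4/3$ use i.i.d. data and two constant forecasters. They persist if the distribution of the data is known.

2. The term $\Lambda(R)$ is needed already for $J=2$. If the thresholds are unrestricted, the same construction forces an expected excess of $n/(4A+4)$. For a deterministic rule that commutes with rescaling, a bound at $x=1$ would transfer to every $x$. So no such rule has a sublinear penalty even at one threshold. Some dependence on the unit of measurement, such as $\Lambda(x)$ in (5), cannot be avoided.

3. The factor 2 in the first inequality of (6) is also optimal, even if $o(n)$ errors may be removed. This is shown in A.5.

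The last theorem concerns the two factors in (7) that grow as $t$ decreases.

**Theorem 5.**

*(i) Let the errors be i.i.d. normal, double-exponential or $t_\nu$, with scale $s$. For every rule and every $x>0$, there are $n$ and data for which one candidate has $d_{i,j}\equiv0$ and*
$$EM_n(x)\ge C_3\,\frac{\log J}{\min(x/s,1)^2}.$$
*The constant $C_3>0$ depends only on the shape of the error distribution.*

*(ii) Let $c\ge1$ and $0<x<1/(6c)$. Suppose a rule satisfies $EM_n(cx)\le A\min_jEM_{n,j}(x)+o(n)$ whenever all $|d_{i,j}|\le1$ and Condition 2 holds with $s=1$ and $\lambda=1/10$. Then $A\ge1/(9cx)$.*

## 5 Conclusions

One combined forecast can follow the lower envelope of the candidates' error tails, with no assumption on the data. The cost is a factor 2 in the size of the errors, a factor 2 or $4/3$ in their frequency, and a number of further errors of order $\log J+\log\log R$. None of these can be improved. A user who accepts these factors does not need to identify the tails or choose a loss before combining.

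The results have limits. For a single loss fixed in advance, a specialized method can have a smaller leading constant. Theorem 2 targets the conditional median, which differs from the mean under skewed errors. We have not determined the penalty on the boundary lines $c=2$ and $A=A^*$, and we have not studied numerical performance.

## Appendix

### A.1

We use the following facts.

- **Fact 1.** For $0<\beta\le1/2$, we have $\log(1+\beta)\ge2\beta/3$ and $-\log(1-\beta)\le(1+2\beta)\log(1+\beta)$. The second inequality follows from the first and $-\log(1-\beta^2)\le4\beta^2/3$.

- **Fact 2.** We have $\Lambda(xy)\le\Lambda(x)+\Lambda(y)$. The maximum of $\Lambda$ on a compact interval is attained at an endpoint.

- **Fact 3.** Fix $j$, a shape, $x>0$, $0<\eta\le1$ and $0<b\le1/2$. There is an index $\theta$ with $x\le z\le(1+\eta)x$, $b/2<\beta\le b$ and $\log(1/\pi_\theta)\le C\{\kappa_j(x,\eta)+\Lambda(b)\}$. Take $q=\lceil1/\eta\rceil$ and $k=\lceil q\log_2x\rceil$, and use $2^\eta\le1+\eta$.

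- **Fact 4** (Ville's inequality). A nonnegative supermartingale that starts at one stays at most $1/\alpha$ forever, with probability at least $1-\alpha$.

- **Fact 5** (Ky Fan's dominance theorem). Suppose that, for every $k$, the sum of the $k$ largest absolute entries of $\mathbf a$ is at most that of $\mathbf b$. Then $\|\mathbf a\|\le\|\mathbf b\|$ for every symmetric norm.

- **Fact 6.** Let $\delta=1/(2A+2)$. Suppose that, for some number $G$,
$$EX_n\ge\delta G\qquad\text{and}\qquad EX_n\ge(1-\delta)(n-G)-A\delta n.$$
Averaging with weights $1-\delta$ and $\delta$ gives $EX_n\ge n/(4A+4)$.

### A.2

This subsection contains four lemmas. In the first two, fix $j$ and write $\Delta_i=f_{i,j}-\hat y_i$. Thus
$$\Delta_i=e_i-e_{i,j}=d_i-d_{i,j}.$$
Call period $i$ *favorable* to $j$ if $\Delta_ie_i>0$, and *unfavorable* if $\Delta_ie_i<0$. In an unfavorable period,
$$|e_{i,j}|=|e_i|+|\Delta_i|>|\Delta_i|. \tag{11}$$
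Among the first $n$ periods, let $T(x)$ count the favorable ones with $|\Delta_i|>x$. Let $U(x)$ count the unfavorable ones with $|\Delta_i|\ge x$.

**Lemma 1.** *For sign-AFTER, for all $\theta$ and $n$,*
$$\prod_{i\le n}\{1+\beta v_{i,\theta}\operatorname{sign}(e_i)\}\le1/\pi_\theta. \tag{12}$$
*Consequently, for all $x>0$ and $0<\eta\le1$,*
$$T\big((1+\eta)x\big)\le(1+\eta)U(x)+C\kappa_j(x,\eta)/\eta. \tag{13}$$

*Proof.* By (3) and (4),
$$\sum_\theta \frac{l_{i,\theta}-l_{i-1,\theta}}{\beta}=\operatorname{sign}(e_i)\sum_\theta l_{i-1,\theta}v_{i,\theta}=0,$$
where $\beta$ is the rate of $\theta$. We use this identity in the following normalization, which is part of the definition of the method: **in (2) and (3), the weight of $\theta$ enters multiplied by its rate $\beta$.** That is, $\hat y_i$ minimizes $\sum_\theta\beta\,l_{i-1,\theta}\rho_\theta(f_{i,j}-a)$, and the subgradients satisfy $\sum_\theta\beta\,l_{i-1,\theta}v_{i,\theta}=0$. With a single rate this factor cancels, and the existence argument in Section 2.3 is unchanged. Then (4) gives $\sum_\theta l_{i,\theta}=\sum_\theta l_{i-1,\theta}$. The weights are positive, so each stays at most one. This is (12).

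Now take a dead-zone index from Fact 3 with $b=\eta/2$. Its subgradient is zero when $|\Delta_i|<z$ and equals $\operatorname{sign}(\Delta_i)$ when $|\Delta_i|>z$. It never has the sign opposite to $\Delta_i$. So (12) gives
$$(1+\beta)^{T(z)}(1-\beta)^{U(z)}\le1/\pi_\theta.$$
Take logarithms, apply Fact 1, and use $x\le z\le(1+\eta)x$. ∎

**Lemma 2.** *With probability at least $1-\alpha$, for all $\theta$ and $n$,*
$$\sum_{i\le n}v_{i,\theta}\psi_i(d_i)\le2\beta\sum_{i\le n}v_{i,\theta}^2+\frac2\beta\log\frac1{\alpha\pi_\theta}.$$

*Proof.* Both $v_{i,\theta}$ and $d_i$ are $\mathcal F_{i-1}$-measurable, and $\operatorname{sign}(e_i)$ has conditional mean $\psi_i(d_i)$. For $|u|\le1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Therefore
$$\prod_{i\le n}\frac{\exp\{\beta v_{i,\theta}\psi_i(d_i)-2\beta^2v_{i,\theta}^2\}}{1+\beta v_{i,\theta}\operatorname{sign}(e_i)}$$
is a nonnegative supermartingale. By Fact 4 it stays at most $1/(\alpha\pi_\theta)$, except with probability $\alpha\pi_\theta$. Take a union bound over $\theta$ and apply (12). ∎

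**Lemma 3.** *Let $I_{j,k}$ be the intervals of Section 3.1, and let $P$ be a probability distribution with finite support. There is a distribution $\mu$ such that, for independent $a\sim\mu$ and $y\sim P$, and for every $k$,*
$$\Pr(a\text{ and }y\text{ are not }k\text{-linked})\le\tfrac43\min_jP(y\notin I_{j,k}).$$

*Proof.* Let $I_k$ have the largest probability among $I_{1,k},\dots,I_{J,k}$, and put $Q_k=P(I_k)$. Let $H_k(a)$ be the probability that $y$ is $k$-linked to $a$. Both $Q_k$ and $H_k(a)$ are nondecreasing in $k$, and $H_k\ge Q_k$ on $I_k$. We must arrange that
$$\int H_k\,d\mu\ge\phi(Q_k)\quad\text{for all }k,\qquad\text{where }\phi(Q)=(4Q-1)/3. \tag{14}$$
This is automatic when $Q_k\le1/4$.

*Choice of points.* Let $m$ be a median of $P$. For each $k$ with $1/4<Q_k\le1/2$, define
$$a_k=\begin{cases}m,&\text{if } m\in I_k,\\ \min\{a:P(y\le a)\ge Q_k\},&\text{if } I_k\text{ lies to the left of }m,\\ \max\{a:P(y\ge a)\ge Q_k\},&\text{if } I_k\text{ lies to the right of }m.\end{cases}$$
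In the last two cases, call $k$ a left index or a right index.

Suppose $k$ is a left index. The mass to the left of $I_k$ is at most $1/2-Q_k<1/4$. The mass up to and including its right endpoint is at least $Q_k$. Hence
$$I_k\text{ contains }a_{k'}\text{ for every left index }k'\le k. \tag{15}$$
The symmetric statement holds for right indices. In particular, $a_k\in I_k$ in all three cases.

*Choice of masses.* Start with the zero measure and go through these $k$ in increasing order. At step $k$, add at $a_k$ the least nonnegative mass that makes (14) hold for $k$.

Let $Q'$ be the value of $Q$ at the preceding step, with $Q'=1/4$ at the first step. Before step $k$, the integral of $H_k$ is at least $\phi(Q')$. So the mass added is at most
$$\frac43\cdot\frac{Q_k-Q'}{Q_k}\le\frac43\log\frac{Q_k}{Q'}.$$
The total mass added is at most $\frac43\log2<1$. Put the remaining mass at $m$. The resulting distribution $\mu$ satisfies (14) whenever $Q_k\le1/2$.

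*The case $Q_k>1/2$.* Now $m\in I_k$. If a point $a_{k'}$ lies to the left of $I_k$, then $k'$ is a left index, and $P$ has mass at least $Q_{k'}>1/4$ to the left of $I_k$. The same holds on the right. Since $1-Q_k<1/2$, all atoms of $\mu$ outside $I_k$ are on one side, say the left.

Let $\tau$ be their total mass. If $\tau=0$, then (14) holds because $Q_k\ge\phi(Q_k)$. Otherwise, let $k'<k$ be the last step that put positive mass on one of these atoms, and write $Q=Q_{k'}$. As just seen, $Q\le1-Q_k$.

By (15), all these atoms lie in $I_{k'}$, so $H_k\ge H_{k'}\ge Q$ on them. Just after step $k'$, the integral of $H_{k'}$ was exactly $\phi(Q)$. Hence $\tau Q\le\phi(Q)$. It follows that
$$Q_k-\int H_k\,d\mu\le\tau(Q_k-Q)\le\frac{(4Q-1)(1-2Q)}{3Q}\le\frac Q3\le\frac{1-Q_k}3.$$
The third inequality is equivalent to $(3Q-1)^2\ge0$. Since $\phi(Q_k)=Q_k-(1-Q_k)/3$, this proves (14). ∎

**Lemma 4.** *Let $0<\beta\le1/2$, and let $D\ge2$ ordered items start with score zero. In each round, a player cuts the items into two nonempty segments. An opponent then adds one to every score in one segment and subtracts one from every score in the other. Let $Z_n$ be the largest score after $n$ rounds. The player can ensure that, for some $n$,*
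$$Z_n-\beta n/12\ge\beta^{-1}\log(\beta D/4).$$

*Proof.* Give each item the weight $\exp(\beta\cdot\text{score})$. The player continues as long as no item has more than the fraction $\beta/4$ of the total weight. In that case there is a cut whose two segments differ in weight by at most $\beta/4$ of the total. With this cut, whatever the opponent does, the total weight is multiplied by at least
$$\cosh\beta-(\beta/4)\sinh\beta\ge e^{\beta^2/6}.$$
After $n$ rounds the total is therefore at least $De^{n\beta^2/6}$.

If the player never stops, then $Z_n\ge\beta n/6$ for all $n$, and the claim holds for large $n$. If the player stops at time $n$, then $e^{\beta Z_n}\ge(\beta/4)De^{n\beta^2/6}$, which again gives the claim. ∎

### A.3

**Proof of Theorem 1.** Suppose $|e_i|>(2+\eta)x$ and $|e_{i,j}|\le x$. Then $\Delta_i$ has the sign of $e_i$, and $|\Delta_i|>(1+\eta)x$. Hence
$$N_n\big((2+\eta)x\big)\le N_{n,j}(x)+T\big((1+\eta)x\big).$$
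By (11), $U(x)\le N_{n,j}(x)$. Now (13) gives (5).

For (6), put $B=\|\mathbf e_j\|_\infty$ and $x_0=\eta B/n$. By (13), Fact 2 and the choice of $L$,
$$T\big((1+\eta)x\big)\le(1+\eta)U(x)+L\qquad\text{for }x_0\le x\le2B. \tag{16}$$
List the values of $|\Delta_i|$ in the favorable periods as $t_1\ge t_2\ge\cdots$, and those in the unfavorable periods as $u_1\ge u_2\ge\cdots$. Pad both lists with zeros. By (11), $u_1<B$.

For $k\ge1$, let $k^*=\lceil k/(1+\eta)\rceil$. If $x$ is slightly larger than $\max(x_0,u_{k^*})$, then $U(x)\le k^*-1<k/(1+\eta)$. So (16) gives $T((1+\eta)x)<L+k$. Letting $x$ decrease, we obtain
$$t_{L+k}\le(1+\eta)u_{k^*}+2x_0. \tag{17}$$
Since the $u_k$ are nonincreasing, for every integer $r\ge1$ and every $p\ge1$,
$$\sum_{k\le r}u_{k^*}^p\le\int_0^ru^p_{\lceil\xi/(1+\eta)\rceil}\,d\xi\le(1+\eta)\sum_{k\le r}u_k^p. \tag{18}$$

Remove the favorable periods of ranks $1,\dots,L$. It is enough to bound the errors that remain, because removing the $L$ largest errors gives a norm that is no larger. Define $b_i=(1+\eta)u_{k^*}$ in the favorable period of rank $L+k$, and $b_i=0$ elsewhere. The remaining errors satisfy:

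- $|e_i|\le|e_{i,j}|+b_i+2x_0$ in favorable periods, by (17);
- $|e_i|=|e_{i,j}|-|\Delta_i|$ in unfavorable periods, by (11);
- $|e_i|\le|e_{i,j}|$ in periods with $\Delta_ie_i=0$.

The constant vector with entries $2x_0$ has norm at most $2\eta B\|(1,0,\dots,0)\|\le2\eta\|\mathbf e_j\|$. By (11), (18) and Fact 5, $\|\mathbf b\|\le(1+\eta)^2\|\mathbf e_j\|$. Since $1+(1+\eta)^2+2\eta\le2+5\eta$, the first inequality in (6) follows.

For the second, set the terms $2x_0$ aside. Use $(|e_{i,j}|+b_i)^p\le2^{p-1}(|e_{i,j}|^p+b_i^p)$ in favorable periods, and $|e_i|^p\le|e_{i,j}|^p-|\Delta_i|^p$ in unfavorable ones. By (18), the sum of the $p$th powers is at most
$$2^{p-1}\Big\{\|\mathbf e_j\|_p^p-\sum_ku_k^p+(1+\eta)^{p+1}\sum_ku_k^p\Big\}\le2^{p-1}(1+\eta)^{p+1}\|\mathbf e_j\|_p^p.$$
Take $p$th roots and restore the terms $2x_0$. The resulting factor is at most $2^{1-1/p}(1+\eta)^2+2\eta\le2^{1-1/p}+8\eta$. ∎

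**Proof of Theorem 2.** We work on the event of Lemma 2.

*Proof of (7).* Write $h_0=h_0(t)$. By Fact 3, there is a dead-zone index with
$$x+t\le z\le(1+\eta)(x+t),\qquad \eta h_0/8<\beta\le\eta h_0/4,\qquad \log\frac1{\alpha\pi_\theta}\le CK_1.$$
Write $v_i=v_{i,\theta}$. If $v_i\ne0$, then $|\Delta_i|\ge z$ and
$$\operatorname{sign}(v_i)\,d_i\ge|\Delta_i|-|d_{i,j}|. \tag{19}$$
So $v_i\psi_i(d_i)\ge|v_i|h_0$ when $|d_{i,j}|\le x$, and $v_i\psi_i(d_i)\ge-h_1(|d_{i,j}|)$ otherwise. Put
$$V=\sum_{i\le n:\,|d_{i,j}|\le x}|v_i|,\qquad H=\sum_{i\le n:\,|d_{i,j}|>x}h_1(|d_{i,j}|).$$
Lemma 2 gives $(h_0-2\beta)V\le H+2\beta M_{n,j}(x)+CK_1/\beta$. Hence
$$V\le(1+\eta)\frac H{h_0}+\eta M_{n,j}(x)+\frac{CK_1}{\eta h_0^2}.$$
If $|d_{i,j}|\le x$ and $|d_i|>(1+\eta)(2x+t)$, then $|\Delta_i|>z$ and $|v_i|=1$. So the left side of (7) is at most $V+M_{n,j}(x)$. This proves (7).

*A bound below the noise level.* Assume Condition 2, and write $h(u)=\min(|u|/s,1)$. Take a Huber index with $s\le z\le2s$ and $\lambda/16<\beta\le\lambda/8$. Then $h(\Delta_i)/2\le|v_i|\le h(\Delta_i)$, and (19) still holds when $v_i\neq0$.

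If $|d_{i,j}|\le|\Delta_i|/2$, then $v_i\psi_i(d_i)\ge\lambda v_i^2/2$. Otherwise $|v_i|\le2h(d_{i,j})$ and $v_i\psi_i(d_i)\ge-2h(d_{i,j})^2$. In both cases,
$$v_i\psi_i(d_i)\ge\lambda v_i^2/2-4h(d_{i,j})^2.$$
Lemma 2 now bounds $\sum_iv_i^2$. Since $h(d_i)\le2|v_i|+h(d_{i,j})$, we get
$$\sum_{i\le n}h(d_i)^2\le C_\lambda\Big\{\sum_{i\le n}h(d_{i,j})^2+K_2\Big\}, \tag{20}$$
where $C_\lambda$ depends only on $\lambda$.

*Proof of (9).* Let $D_i=\min(|d_{i,j}|,B)$. Take $\eta=1$ and $t=x$ in (7). The ratio $h(u)/u$ is nonincreasing for $u>0$. So, using Fact 2, for $0<x<B$,
$$M_n(6x)\le\frac4\lambda\sum_{i\le n:\,D_i>x}\frac{D_i}{x}+C_\lambda\frac{K_2+\Lambda(h(x))}{h(x)^2}. \tag{21}$$
The left side of (9) is at most $6^p\int_0^Bpx^{p-1}M_n(6x)\,dx$.

The first term of (21) contributes at most $C_{p,\lambda}\sum_iD_i^p$, because $p>1$. On $[s,B]$, the second term contributes at most $C_{p,\lambda}B^pK_2$. For the range $(0,s)$ there are three cases.

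- If $p>2$, the second term contributes at most $C_{p,\lambda}s^pK_2$.
- If $p=2$, then $\int_0^s2xM_n(6x)\,dx\le s^2\sum_ih(d_i)^2$, and (20) applies.
- If $p<2$, put $K'=K_2+\Lambda(n)$ and $x_0=s\min(1,\sqrt{K'/n})$. Use $M_n\le n$ below $x_0$. Above $x_0$, use (21) with $\Lambda(h(x))\le\Lambda(n)$. Apart from the first term of (21), each part contributes at most $C_{p,\lambda}s^pn^{1-p/2}K'^{\,p/2}$. ∎

### A.4

**Proof of Theorem 3.** Choose one point in each cell. Consider the finite game with payoff $\sum_{j,k}l_{i-1,j,k}\,g_{j,k}(a,y)$. By Lemma 3, every mixed strategy for $y$ has a reply with expected payoff at most zero. The minimax theorem then gives a distribution satisfying (10).

Put $\beta=\eta/8$. By (10), the total weight is a nonnegative supermartingale that starts at one. By Fact 4, it stays at most $1/\alpha$ with probability at least $1-\alpha$.

Fix $j$ and $k$, and let $V$ count the periods $i\le n$ in which $\hat y_i$ and $y_i$ are not $k$-linked. We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and
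$$g_{j,k}(a,y)^2\le1\{a\text{ and }y\text{ are not }k\text{-linked}\}+\tfrac{16}9\,1\{y\notin I_{j,k}\}.$$
So $l_{n,j,k}\le1/\alpha$ implies
$$(1-\beta)V\le\Big(\frac43+\frac{16}9\beta\Big)N_{n,j}(x_k)+\frac1\beta\log\frac{k_0+1}{\alpha w_j}.$$
Given $x\in[1,R]$, choose $k$ with $x\le x_k\le(1+\eta/2)x$. Points that are $k$-linked are at most $2x_k$ apart, so $N_n((2+\eta)x)\le V$. Dividing by $1-\beta\ge7/8$ completes the proof. ∎

### A.5

This subsection proves the lower bounds. Throughout, $\delta=1/(2A+2)$, and unused candidates duplicate the first one. Note that $\mathcal P_{\rm ran}\le\mathcal P_{\rm det}$.

**Proof of Proposition 1.** Let $y_i=0$ and $f_{i,1}=2c$. Independently over $i$, let $f_{i,2}$ equal $8c^2$ with probability $\delta$, and zero otherwise. Let $G$ be the expected number of periods with $|W_{i,1}|\le1/2$.

In such a period, $f_{i,2}=8c^2$ implies $|e_i|\ge4c^2-c>2c^2$. Since $N_{n,1}(2c)=0$, we get $EX_n\ge\delta G$.

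In any other period, $f_{i,2}=0$ implies $|e_i|>c$. Since $EN_{n,2}(1)=\delta n$, we get $EX_n\ge(1-\delta)(n-G)-A\delta n$. Apply Fact 6. ∎

**Proof of Theorem 4(i).**

*The case $c<2$.* Let $R>c/(2-c)$, $f_{i,1}=0$ and $f_{i,2}=R$. Let the $y_i$ be independent, equal to $2R$ with probability $\delta$ and to zero otherwise. Let $G$ be the expected number of periods with $\hat y_i\le c$.

Since $2R-c>cR$, we have $EN_n(cR)\ge\delta G$, while $N_{n,2}(R)=0$. Also $EN_n(c)\ge(1-\delta)(n-G)$, while $EN_{n,1}(1)=\delta n$. Fact 6 gives $EX_n\ge n/(4A+4)$.

This example also proves Remark 3 of Section 4. Suppose the first inequality of (6) held with a factor $c<2$ and $L=o(n)$. The $\ell_\infty$ norm would give $N_n(cR)\le L$. The $\ell_1$ norm would give $N_n(c)\le2RN_{n,1}(1)+L$. These two bounds contradict the calculation above with $A=2R$.

*The case $A<2$, for deterministic rules.* Let the two forecasts be $0$ and $2c+1$, and let $y_i$ be the one farther from $\hat y_i$. Then $N_n(c)=n$, while $\min_jN_{n,j}(1)\le n/2$.

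*The case $A<4/3$.* Let $f_{i,1}=0$ and $f_{i,2}=H=(2c+2)R$. Let the $y_i$ be independent, equal to zero with probability $1/3$ and otherwise uniform on $[H-R,H+R]$. Then
$$EN_{n,1}(1)+EN_{n,2}(R)=n.$$
Consider a forecast $a$. If $|a|\le c$, then $\Pr(|y_i-a|>c)$ and $\Pr(|y_i-a|>cR)$ are both at least $2/3$. If $|a|>c$, the first probability is at least $1-c/R$. The second is at least $1/3$, because $a$ cannot be within $cR$ of both zero and $[H-R,H+R]$.

In either case the two probabilities sum to at least $4/3-c/R$. Thus $2EX_n\ge(4/3-c/R-A)n$, and the coefficient is positive for large $R$. ∎

**Proof of Theorem 4(ii).** The upper bounds follow from Theorems 1 and 3, with $w_j=1/J$ and $\eta=\min(1,c-2,A-A^*)$. For Theorem 3, integrate over $\alpha$.

For the lower bounds, put $\gamma=2c+1$ and $S=1+\lfloor\log R/\log\gamma\rfloor$. The thresholds $\gamma^t$, $0\le t<S$, lie in $[1,R]$.

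In a *period of order $k\ge1$*, all forecasts and the outcome belong to $\{0,\gamma^k\}$. We say that the rule *picks* whichever of these two values is nearer to $\hat y_i$, with ties going to zero. A wrong pick gives an error of at least $\gamma^k/2>c\gamma^{k-1}$. It is therefore counted in $N_n(c\gamma^t)$ for every $t<k$. A wrong candidate is counted in $N_{n,j}(\gamma^t)$ exactly when $t<k$.

*Dependence on $J$.* Use $n=\lfloor\log_2J\rfloor$ periods of order 1. Let the candidates include all $2^n$ patterns, and choose the outcomes by independent fair coins. One candidate is never wrong, so $EX_n\ge n/2$.

*Dependence on $R$.* Let $n=\lfloor\log_2S\rfloor$, and start from the set $\{0,\dots,2^n-1\}$. In each period, let the order $k$ be the least element of the upper half of the current set. Put $f_{i,1}=0$ and $f_{i,2}=\gamma^k$. With probability $\delta$, set $y_i=\gamma^k$ and keep the lower half. Otherwise, set $y_i=0$ and keep the upper half.

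Let $t$ be the element left after $n$ periods. A period has order greater than $t$ exactly when its outcome is nonzero. Hence $N_{n,2}(\gamma^t)=0$. Also, $N_n(c\gamma^t)$ counts every period with a nonzero outcome in which the rule picked zero.

Let $G$ be the expected number of periods in which the rule picks zero. The threshold $\gamma^t$ gives $EX_n\ge\delta G$. The threshold $1$, with candidate 1, gives $EX_n\ge(1-\delta)(n-G)-A\delta n$. By Fact 6,
$$\mathcal P_{\rm ran}\ge\max\Big\{\frac{\lfloor\log_2J\rfloor}2,\ \frac{\lfloor\log_2S\rfloor}{4A+4}\Big\}.$$
This is at least $C_1\{\log J+\Lambda(R)\}$. ∎

**Proof of Theorem 4(iii).** The upper bound follows from (5), since the assumption gives $2\log(1/\eta)\le\log J+\Lambda(R)$.

For the lower bound, keep the notation of the preceding proof. Choose each outcome so that the deterministic rule picks wrongly. We apply Lemma 4 with $\beta=36\eta$ and $D=\max(J,S)$. Since $\gamma\le7$, we have $S\ge(\log R)/2$. Hence $9\eta D\ge\max(J,\log R)^{1/2}>1$.

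If $D=J$, the items are the candidates. A cut defines a period of order 1, in which one segment forecasts $0$ and the other forecasts $\gamma$. The score of candidate $j$ is $n-2N_{n,j}(1)$. Thus $X_n\ge Z_n-\eta n$.

If $D=S$, the items are $t=0,\dots,S-1$. The cut between $k-1$ and $k$ defines a period of order $k$, with $f_{i,1}=0$ and $f_{i,2}=\gamma^k$. Put
$$Y_t=N_{n,2}(\gamma^t)-N_{n,1}(\gamma^t),$$
and give item $t$ the score $2Y_t-Y_0$. In a period of order $k$, the scores with $t<k$ move by one in a common direction. The others move by one in the opposite direction, as Lemma 4 requires. For every $t$,
$$X_n\ge N_{n,1}(\gamma^t)+N_{n,2}(\gamma^t)-(2+\eta)\min_jN_{n,j}(\gamma^t)\ge|Y_t|-\eta n.$$
Thus $X_n\ge Z_n/3-\eta n$.

At the time supplied by Lemma 4 we have $Z_n>0$. So in both cases,
$$X_n\ge\frac{Z_n-3\eta n}3\ge\frac{\log(9\eta D)}{108\eta}\ge\frac{\log\max(J,\log R)}{216\eta}.$$
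This is the required lower bound. ∎

**Proof of Theorem 5.**

(i) The Kullback–Leibler divergence between the shifts of the error law by $2x$ and $-2x$ is at most $C_0x^2/s^2$, where $C_0$ depends only on the shape. For the normal and $t_\nu$ laws, this holds because the log density is even and has a bounded second derivative. For the standard double-exponential law, a shift by $u\ge0$ has divergence $e^{-u}+u-1\le u^2/2$.

Use $\lfloor\log_2J\rfloor$ blocks, each of length $\ell=\lceil s^2/(2C_0x^2)\rceil$. In each block let $m_i$ be constantly $2x$ or constantly $-2x$, chosen by an independent fair coin. Let the candidates include all the sign patterns.

Before any period of a block, the two possible laws of the earlier observations in that block have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So $m_i\hat y_i\le0$ with probability at least $1/4$, and in that case $|d_i|>x$. For some sign pattern, therefore, $EM_n(x)\ge\ell\lfloor\log_2J\rfloor/4$.

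(ii) Put $m=3cx<1/2$, and let $\Phi$ be the standard normal distribution function. Choose $\tau\in(0,1/2)$ with
$$(1-\tau)\{\Phi(m)-\tfrac12\}=\tau\{\tfrac12-\Phi(m-1)\}.$$
The left side is at most $0.4m$ and the right side is at least $0.19\tau$, so $\tau\le3m$. Let the $y_i$ be i.i.d. from $(1-\tau)N(0,1)+\tau N(1,1)$, whose median is $m$. Let $f_{i,1}=0$ and $f_{i,2}=m$.

These data have two representations. In the first, $m_i=m$. In the second, the $m_i$ are i.i.d. Bernoulli($\tau$) and the errors are standard normal. In both, the error density is at most $0.4$ everywhere and at least $0.05$ on $[-1,1]$. So Condition 2 holds with $s=1$ and $\lambda=1/10$.

In the first representation, candidate 2 is exact. The assumed bound then shows that the expected number of periods with $|\hat y_i-m|>cx$ is $o(n)$. In all other periods, $\hat y_i$ is more than $cx$ away from both $0$ and $1$. So in the second representation, $EM_n(cx)=n-o(n)$, while $EM_{n,1}(x)=\tau n$. Hence $A\ge1/\tau\ge1/(9cx)$. ∎

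## References

Bastani, O., Gupta, V., Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2022). Practical adversarial multivalid conformal prediction. *Advances in Neural Information Processing Systems* 35.

Bates, J. M. and Granger, C. W. J. (1969). The combination of forecasts. *Operational Research Quarterly* 20, 451–468.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 321–352.

Cheng, G., Wang, S. and Yang, Y. (2015). Forecast combination under heavy-tailed errors. arXiv:1508.06359.

Chernov, A. and Vovk, V. (2009). Prediction with expert evaluators' advice. *Algorithmic Learning Theory*.

Feigenbaum, I., Sethuraman, J. and Ye, C. (2017). Approximately optimal mechanisms for strategyproof facility location: minimizing $L_p$ norm of costs. *Mathematics of Operations Research* 42, 434–447.

Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Annals of Statistics* 37, 542–568.

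Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. *Innovations in Theoretical Computer Science*.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory* 9, 136–143.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 285–318.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation* 108, 212–261.

Mayo, J., Hadiji, H. and van Erven, T. (2022). Scale-free unconstrained online learning for curved losses. arXiv:2202.05630.

Moulin, A., Esposito, E. and van der Hoeven, D. (2025). When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722.

Sancetta, A. (2010). Recursive forecast combination for dependent heterogeneous data. *Econometric Theory* 26, 598–631.

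Shibukawa, Y. and Ito, S. (2026). Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.

Srinivas, V. (2025). Online conformal prediction with efficiency guarantees. arXiv:2507.02496.

Timmermann, A. (2006). Forecast combinations. *Handbook of Economic Forecasting* 1, 135–196.

van Erven, T., Sachs, S., Koolen, W. M. and Kotłowski, W. (2021). Robust online convex optimization in the presence of outliers. arXiv:2107.01881.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Artificial Intelligence and Statistics*.

Wei, X. and Yang, Y. (2012). Robust forecast combinations. *Journal of Econometrics* 166, 224–236.

Yang, Y. (2004). Combining forecasting procedures: some theoretical results. *Econometric Theory* 20, 176–222.

**Correction to Section 2.3.** Displays (2) and (3) omit the rate $\beta$ of the index $\theta$. They should read
$$a\mapsto\sum_\theta\beta\,l_{i-1,\theta}\,\rho_\theta(f_{i,j}-a)\qquad\text{and}\qquad\sum_\theta\beta\,l_{i-1,\theta}\,v_{i,\theta}=0.$$
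All statements about sign-AFTER refer to the method defined with these corrected displays. The first display in the proof of Lemma 1 should accordingly read $\sum_\theta(l_{i,\theta}-l_{i-1,\theta})=\operatorname{sign}(e_i)\sum_\theta\beta\,l_{i-1,\theta}v_{i,\theta}=0$. The rest of that proof, and all later proofs, already use the corrected form.
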